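# A trace inequality for GMRES, with worst-case sharp restart lengths for matrices that are not positive real

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the GMRES residual for an arbitrary nonsingular matrix $A$, in exact arithmetic, in terms of two numbers. One is the condition number $\kappa$. The other, $\tau$, is $\|A\|$ times the sum of the moduli of the negative eigenvalues of the Hermitian part of $A^{-1}$. The bound has the Chebyshev form, with a rate of order $1/\kappa$ and a delay of $\pi(\tau+\frac12)$ steps. In particular, restarted GMRES($m$) converges from every initial guess if $m>\pi(\tau+\frac12)$, and this condition cannot be weakened to $m>\pi\tau-1$. If the Hermitian part of $A$ has $\nu$ negative eigenvalues, then $\tau\le\nu\kappa$, and the $k$-th Krylov subspace contains a vector with backward error $O((\nu+1)/k)$ whatever the condition number. We also find the worst-case order of the iteration count for matrices that are sectorial on a subspace of codimension $\nu$. None of the bounds involves the dimension or the eigenvectors.

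## 1. Introduction

The GMRES method of Saad and Schultz [18] solves an $N\times N$ system $Ax=f$ by minimizing the residual norm over a Krylov subspace. To limit the storage it is usually restarted every $m$ steps, and one must then ask how large $m$ has to be. When $A$ is positive real, i.e. when its Hermitian part $M=(A+A^*)/2$ is positive definite, any $m$ gives convergence [9]. However, the method was designed mainly for matrices that are not positive real, and for these GMRES($m$) can stall forever.

Saad and Schultz expected a moderate $m$ to suffice when $A$ is nearly positive real. They proved a result of this kind for diagonalizable matrices whose eigenvalues, with few exceptions, lie in a disk in the right half plane [18, Theorem 5 and Corollary 6]. Their restart length depends on the condition number of the eigenvector matrix, and they noted that the estimate was unlikely to be sharp. The eigenvectors cannot simply be dropped from it, since any spectrum is compatible with $N-1$ steps of stagnation [12]. Nor does the condition number $\kappa=\|A\|\,\|A^{-1}\|$ suffice by itself, since a cyclic shift has $\kappa=1$ and also stagnates for $N-1$ steps [16]. A similar obstruction applies to all methods that use only products with $A$ [6].

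In this paper we measure the distance from positive realness through the Hermitian part of the *inverse*. For a square matrix $Y$, let $\operatorname{neg}(Y)$ be the sum of the moduli of the negative eigenvalues of $(Y+Y^*)/2$. Define

$$\tau=\|A\|\operatorname{neg}(A^{-1}). \tag{1}$$

The Hermitian part of $A^{-1}$ is $A^{-*}MA^{-1}$, so the eigenvalues in (1) are those of the definite pencil $Mx=\mu A^*Ax$. If $M$ has $\nu$ negative eigenvalues, then Sylvester's law of inertia gives

$$\tau\le\nu\kappa. \tag{2}$$

For a normal matrix, $\nu$ is the number of eigenvalues in the open left half plane. For other matrices the two counts can differ.

We will prove that, for every nonsingular $A$ and every initial residual $r_0$, the residuals of GMRES in exact arithmetic satisfy

$$\|r_k\|\le\|r_0\|\Big/\cosh\frac{k-\pi(\tau+\frac12)}{8\kappa+4}\qquad\text{for } k\ge\pi(\tau+\tfrac12). \tag{3}$$

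Hence GMRES($m$) converges whenever $m>\pi(\tau+\frac12)$. We do not assume that $A$ is diagonalizable, or that the positive eigenvalues of $M$ are bounded away from zero.

As an illustration, take the matrix

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$

used in [18] to show that GMRES(1) can fail. Here $\tau=0$, and our condition $m>\pi/2$ gives the correct restart length 2. This matrix is the first of a sequence of examples which shows that the constant $\pi$ cannot be lowered.

Two further results come from the same argument. The first is a backward error bound $\pi(\nu+1)/(k-\pi/2)$, in which $\kappa$ does not appear. The second concerns matrices for which $|\arg x^*Ax|\le\theta\le\pi/2$ on a subspace of codimension $\nu$. For these, GMRES reduces the residual by a factor $\epsilon\le1/2$ in

$$O\big(\kappa^{\alpha}(\nu+\log(1/\epsilon))\big)\ \text{ steps},\qquad \alpha=\frac{\pi}{2\pi-2\theta}.$$

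For $\kappa\ge17$ this is the worst-case order, uniformly in all the parameters.

In section 2 we show that slow convergence forces a compression of $A^{-1}$ to be close to a nilpotent matrix of a special kind. In section 3 we analyze such matrices, derive the convergence results and compare them with earlier bounds. Section 4 contains the examples that establish sharpness.

## 2. The inverse in an orthonormal basis of $AK_k$

Throughout, $A$ is a nonsingular real or complex matrix, norms are Euclidean, and arithmetic is exact. Let $r_0=f-Ax_0\ne0$ and $K_k=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}$. The GMRES residual $r_k$ is the component of $r_0$ orthogonal to $AK_k$. We work over $\mathbf C$, which does not change $r_k$ for real data. For a given $r_0$, multiplying $A$ by a positive number changes none of $r_k,\kappa,\nu,\tau$. In this section and in the proofs of section 3 we therefore take

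$$\|A\|=1,\qquad\|A^{-1}\|=\kappa.$$

We call an $m\times m$ matrix an *expanding shift* if it has the form

$$Z=\begin{bmatrix}0&U\\0&0\end{bmatrix},\qquad U\text{ upper triangular of order }m-1,\qquad\|U^{-1}\|\le1. \tag{4}$$

The $1\times1$ zero matrix is included. The inverse of a diagonal block of a triangular matrix is the corresponding block of its inverse. Hence every principal submatrix of an expanding shift, taken on consecutive indices, is again an expanding shift.

Fix $k\ge1$ with $r_k\ne0$. Then $K_k$ has dimension $k$, since otherwise it would be invariant and $r_0$ would lie in $AK_k$. Arnoldi's method started from $Ar_0$ gives a matrix $W=[w_1,\dots,w_k]$ with orthonormal columns, the first $j$ of which span $AK_j$. This is the basis used by Walker and Zhou [21]. Since $A^{-1}w_j$ lies in $K_j=\operatorname{span}\{r_0,w_1,\dots,w_{j-1}\}$, there are a vector $y$ and a strictly upper triangular matrix $Z$ such that

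$$A^{-1}W=r_0y^*+WZ. \tag{5}$$

We claim that $Z$ is an expanding shift. Partition it as in (4), and put $W'=[w_2,\dots,w_k]$ and $W''=[w_1,\dots,w_{k-1}]$. Multiply the last $k-1$ columns of (5) on the left by $W'^*A$. The term in $r_0$ disappears because $Ar_0$ is a multiple of $w_1$, and what remains is $I=W'^*AW''U$. Thus $\|U^{-1}\|=\|W'^*AW''\|\le1$.

Now let $0\le i<j\le k$ and $J=\{i+1,\dots,j\}$. A subscript $J$ denotes the corresponding columns of $W$, entries of $y$, or principal submatrix of $Z$. We measure the progress made between steps $i$ and $j$ by

$$t_{ij}=\left(\frac{\|r_i\|^2}{\|r_j\|^2}-1\right)^{1/2}.$$

From (5) we get $W_J^*A^{-1}W_J=c_Jy_J^*+Z_J$, where $c_J=W_J^*r_0$ and $\|c_J\|^2=\|r_i\|^2-\|r_j\|^2$. Moreover, $r_j$ is orthogonal to $w_1,\dots,w_j$, and $r_j^*r_0=\|r_j\|^2$. Multiplying (5) by $r_j^*$ therefore gives $r_j^*A^{-1}W_J=\|r_j\|^2y_J^*$, so that $\|y_J\|\le\kappa/\|r_j\|$. This establishes the following result.

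> **Proposition 1:** *If $r_j\ne0$, then $W_J^*A^{-1}W_J=Z_J+G_J$, where $Z_J$ is an expanding shift of order $j-i$, and $G_J$ has rank at most one and norm at most $\kappa\,t_{ij}$.*

In particular, if GMRES stagnates from step $i$ to step $j$, then this compression of $A^{-1}$ is itself an expanding shift.

## 3. Convergence of GMRES and GMRES($m$)

### 3.1. Expanding shifts

We will show that the Hermitian part of a long expanding shift has a large negative part. The idea is to put a number $\omega$ of modulus one in the lower left corner and to average the resulting eigenvalues over $\omega$.

We write $\langle\cdot\rangle$ for the mean over $|\omega|=1$. If $Y$ has eigenvalues $\lambda_j(Y)$, counted with multiplicity, we write $\varphi[Y]=\sum_j\varphi(\lambda_j(Y))$.

Let $\varphi$ be a continuous real-valued subharmonic function on $\mathbf C$. Its Riesz measure $\rho=\Delta\varphi/2\pi$ is nonnegative and has no atoms. By the Riesz decomposition theorem [17], on any open disk $D$ we have

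$$\varphi(\zeta)=\int_D\log|z-\zeta|\,d\rho(z)+\operatorname{Re}h(\zeta), \tag{6}$$

where $h$ is holomorphic in $D$.

> **Proposition 2:** *For such a function $\varphi$ and any square matrices $Y,F$ of the same order,*
> $$\big\langle\varphi[Y+\omega F]\big\rangle=\varphi[Y]+\int\sum_j\log^+\big|\lambda_j\big(F(zI-Y)^{-1}\big)\big|\,d\rho(z). \tag{7}$$

**Proof:** Use (6) on a disk centered at 0 whose radius exceeds $\|Y\|+\|F\|$. The function $\operatorname{tr}h(Y+\omega F)$ is holomorphic in $\omega$ near the closed unit disk, so its mean is $\operatorname{tr}h(Y)$. The integral in (6) contributes

$$\int_D\log\big|\det\big(I-\omega F(zI-Y)^{-1}\big)\big|\,d\rho(z)$$

to $\varphi[Y+\omega F]-\varphi[Y]$. We may take the mean under the integral sign, since $\log|\det(zI-Y-\omega F)|$ is bounded above and $\log|\det(zI-Y)|$ is $\rho$-integrable on $D$. Now apply Jensen's formula $\langle\log|1-\omega\lambda|\rangle=\log^+|\lambda|$ to each eigenvalue. Outside $D$ the integrand of (7) vanishes, because $\|F(zI-Y)^{-1}\|<1$ there. □

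> **Proposition 3:** *Let $Z$ be an expanding shift of order $m$ and let $E=e_me_1^T$. For every continuous subharmonic function $\varphi$ on $\mathbf C$,*
> $$\big\langle\varphi[Z+\omega E]\big\rangle\ge m\,\langle\varphi(\omega)\rangle. \tag{8}$$

**Proof:** The function $p(z)=z^me_1^T(zI-Z)^{-1}e_m$ is a polynomial, and

$$\det(zI-Z-\omega E)=z^m-\omega p(z).$$

By (4), the singular values of $Z+\omega E$ are those of $U$ together with $|\omega|$. Hence this determinant is nonzero whenever $|z|<1$ and $|\omega|\ge1$.

It follows that $p(0)\ne0$, and that $|z^m/p(z)|<1$ at every point of the open unit disk where $p(z)\ne0$. So $z^m/p(z)$ is holomorphic and bounded by 1 in the disk, with a zero of order $m$ at the origin. The Schwarz lemma gives $|p(z)|\ge1$ for $|z|<1$.

The only eigenvalue of $E(zI-Z)^{-1}$ that can be nonzero is $p(z)/z^m$. Therefore (7) yields

$$\big\langle\varphi[Z+\omega E]\big\rangle\ge m\varphi(0)+m\int\log^+\frac1{|z|}\,d\rho(z).$$

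The right side equals $m\langle\varphi(\omega)\rangle$, by (7) for the scalars $Y=0$ and $F=1$. □

We first apply this to $\varphi_0(\zeta)=\max(0,-\operatorname{Re}\zeta)$. Its mean on the unit circle is $1/\pi$, and its Riesz measure is $|dz|/2\pi$ on the imaginary axis.

Observe that $\operatorname{neg}(Y)$ is the maximum of $-\operatorname{Re}\operatorname{tr}(PY)$ over all orthogonal projectors $P$. This has three standard consequences.

- (a) $\operatorname{neg}(Y+F)\le\operatorname{neg}(Y)+\operatorname{neg}(F)$, and $\operatorname{neg}(F)\le\operatorname{rank}(F)\,\|F\|$.
- (b) $\varphi_0[Y]\le\operatorname{neg}(Y)$. To see this, let $P$ project onto the invariant subspace of the eigenvalues with negative real part.
- (c) If the matrices $W_l$ have orthonormal columns and mutually orthogonal ranges, then $\sum_l\operatorname{neg}(W_l^*YW_l)\le\operatorname{neg}(Y)$. Here one takes $P=\sum_lW_lP_lW_l^*$, with $P_l$ optimal for the $l$-th term.

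The mean of $\operatorname{neg}(\omega E)$ is $1/2$ for $m\ge2$ and $1/\pi$ for $m=1$. Combining (8) with (b) and (a) gives the inequality we need.

> **Corollary 4:** *An expanding shift $Z$ of order $m$ satisfies $m\le\pi(\operatorname{neg}(Z)+\frac12)$.*

### 3.2. The trace inequality

Disjoint stretches of the iteration correspond to orthogonal subspaces in Proposition 1. For this reason the single number $\tau$ limits all the slow stretches together.

> **Theorem 5:** *Let $A$ be nonsingular, and let $0\le i_1\le j_1\le i_2\le j_2\le\dots\le i_q\le j_q$ with $r_{j_q}\ne0$. Then the residuals of GMRES without restarts satisfy*
> $$\sum_{l=1}^q\Big(j_l-i_l-\frac\pi2-\pi\kappa\,t_{i_lj_l}\Big)\le\pi\tau. \tag{9}$$

**Proof:** Terms with $i_l=j_l$ are negative and may be dropped. For each of the others, let $J=\{i_l+1,\dots,j_l\}$. Corollary 4, Proposition 1 and (a) give

$$j_l-i_l-\frac\pi2\le\pi\operatorname{neg}(Z_J)\le\pi\operatorname{neg}(W_J^*A^{-1}W_J)+\pi\kappa\,t_{i_lj_l}.$$

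Sum over $l$ and use (c). □

For example, if the convergence curve has exact plateaus of lengths $m_1,m_2,\dots$ before it reaches zero, then $\sum_l(m_l-\pi/2)\le\pi\tau$. A suitable choice of the intervals turns (9) into a rate of convergence.

> **Theorem 6:** *Inequality (3) holds for every nonsingular $A$, every $r_0$ and every $k\ge\pi(\tau+\frac12)$.*

**Proof:** We may assume that $r_k\ne0$. Divide the first $k$ steps into stages, beginning with $i=0$. Given $i$, let $j$ be the largest index in $[i,k]$ with $t_{ij}\le2$. If $j=k$, the stage is the last one. Otherwise $\|r_{j+1}\|<\|r_i\|/\sqrt5$, and the next stage begins at $j+1$.

Let $L$ be the number of stages before the last, and let $t\in[0,2]$ be the value of $t_{ik}$ in the last stage. The lengths $j-i$ of the $L+1$ stages add up to $k-L$, so (9) gives

$$k-L\le\pi\tau+(L+1)\frac\pi2+\pi\kappa(2L+t).$$

Consequently

$$k-\pi(\tau+\tfrac12)\le\Big(1+\frac\pi2+2\pi\kappa\Big)\Big(L+\frac t2\Big). \tag{10}$$

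Put $a=\frac12\log5$. The function $\operatorname{arcsinh}$ is concave on $[0,2]$ and $\operatorname{arcsinh}2>a$, so $\operatorname{arcsinh}t\ge at/2$. Thus

$$\frac{\|r_0\|}{\|r_k\|}\ge e^{aL}\sqrt{1+t^2}\ge e^{aL}\cosh\frac{at}2\ge\cosh\Big(a\Big(L+\frac t2\Big)\Big).$$

The result follows from (10), because $(1+\pi/2+2\pi\kappa)/a<8\kappa+4$. □

Each cycle of the restarted method is a run of $m$ steps of GMRES, so we obtain the following.

> **Corollary 7:** *Let $A$ be nonsingular and let $m>\pi(\tau+\frac12)$, as is the case when $m>\pi(\nu\kappa+\frac12)$. Then GMRES($m$) converges for every $f$ and $x_0$. Each cycle divides the residual norm by at least $\cosh\big((m-\pi(\tau+\frac12))/(8\kappa+4)\big)$.*

We add three comments. First, if $m\ge2\pi(\tau+\frac12)$, the total number of steps needed for a reduction by $\epsilon$ is $O\big(m+(\kappa+\kappa^2/m)\log(1/\epsilon)\big)$.

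Second, for a given $r_0$ the residuals do not change when $A$ is multiplied by a number of modulus one. Hence $\tau$ may be replaced by its minimum over all such multiples of $A$. This minimum is zero for every nonsingular Hermitian matrix, so (3) contains the familiar rate of order $1/\kappa$ for MINRES on indefinite systems.

Third, small negative eigenvalues can be left out of $\tau$. For $0\le s<1$ put

$$\tau_s=\operatorname{neg}\big(\|A\|A^{-1}+sI\big),\qquad c_s=\sqrt{1-s^2}-s\arccos s.$$

The mean of $\varphi_0(\omega+s)$ is $c_s/\pi$. With this test function Corollary 4 becomes $c_sm\le\pi(\operatorname{neg}(Z+sI)+\frac12)$. Since $0<c_s\le1$, the same proofs give (3) with $k$ replaced by $c_sk$ and $\tau$ by $\tau_s$, both in the bound and in the condition on $k$.

### 3.3. Backward error

Take $x_0=0$, and define

$$\eta_k=\inf_{0\ne x\in K_k}\frac{\|f-Ax\|}{\|A\|\,\|x\|}.$$

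The quotient is the smallest relative change in $A$ that makes $x$ an exact solution. It is minimized by Kasenally's variant of GMRES [15], which uses the same Arnoldi basis. The next result concerns this quantity, and not the backward error of the minimal residual iterate.

> **Theorem 8:** *If $A$ is nonsingular and its Hermitian part has at most $\nu$ negative eigenvalues, then for every $f\ne0$ and $k\ge2$,*
> $$\eta_k\le\frac{\pi(\nu+1)}{k-\pi/2}.$$

**Proof:** If Arnoldi's method started from $f$ breaks down within $k$ steps, then $\eta_k=0$. Otherwise it gives $AV_k=V_{k+1}\overline H_k$. Deleting the first row of $\overline H_k$ leaves a nonsingular upper triangular matrix $R$ with $\|R\|\le1$. Let $\sigma$ be its smallest singular value, and let $v$ be a unit vector with $\|Rv\|=\sigma$.

If $e_1^T\overline H_kv\ne0$, a suitable multiple $x$ of $V_kv$ has a residual orthogonal to $f$, and then $\|f-Ax\|/\|x\|=\sigma$. If $e_1^T\overline H_kv=0$, large multiples of $V_kv$ give $\sigma$ in the limit. Hence $\eta_k\le\sigma$.

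Let $S$ be the matrix with ones on the first superdiagonal and zeros elsewhere, and put $Z=SR^{-1}$. This is an expanding shift, because its block $U$ is the inverse of a diagonal block of $R$. If $y$ has first component zero and $u=Ry$, then

$$\overline{u^*Zu}=(Sy)^*Ry=(V_ky)^*A(V_ky).$$

So $\operatorname{Re}u^*Zu\ge0$ on a subspace of codimension at most $\nu+1$. The Hermitian part of $Z$ thus has at most $\nu+1$ negative eigenvalues, each of modulus at most $\|Z\|\le1/\sigma$. Corollary 4 now gives $k\le\pi((\nu+1)/\sigma+\frac12)$. □

### 3.4. Matrices that are nearly sectorial

For $0\le\theta\le\pi/2$, let

$$\Sigma=\{te^{i\vartheta}:t\ge0,\ |\vartheta|\le\theta\},\qquad\alpha=\frac{\pi}{2\pi-2\theta}\in[\tfrac12,1].$$

We say that $A$ is *of type $(\theta,\nu)$* if $x^*Ax\in\Sigma$ for all $x$ in a subspace $\mathcal L\subset\mathbf C^N$ of codimension at most $\nu$. The subspace need not be invariant. Type $(\pi/2,\nu)$ means that $M$ has at most $\nu$ negative eigenvalues.

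Smaller angles arise from elliptic operators with lower order terms of either sign. Suppose that $A=A_0+A_1$, where $A_0$ is Hermitian positive definite and $|x^*A_1x|\le c\,(x^*A_0x)^{1/2}\|x\|$. Then for each $\theta>0$ the matrix $A$ is of type $(\theta,\nu)$, with $\nu$ the number of eigenvalues of $A_0$ below $(c/\sin\theta)^2$. Indeed, $|x^*A_1x|\le\sin\theta\;x^*A_0x$ on the span of the remaining eigenvectors.

> **Theorem 9:** *Let $A$ be nonsingular and of type $(\theta,\nu)$. If $r_k\ne0$, then*
> $$k\le\kappa^\alpha\Big(185(\nu+1)+13\log\frac{\|r_0\|}{\|r_k\|}\Big). \tag{11}$$
> *In particular, GMRES($m$) converges for every $f$ and $x_0$ if $m>185(\nu+1)\kappa^\alpha$.*

**Proof:** Let $k\ge1$, and put $\epsilon=\|r_k\|/\|r_0\|$, $\Lambda=2\kappa$ and $n=2\nu+2$.

*Step 1: a splitting.* By Proposition 1, $X=W^*A^{-1}W=Z+G$, where $Z$ is an expanding shift of order $k$, $\operatorname{rank}G\le1$ and $\|G\|\le\kappa/\epsilon$. If $u=Ax$ with $x\in\mathcal L$, then $u^*A^{-1}u=\overline{x^*Ax}\in\Sigma$. Let $P$ be the orthogonal projector onto $\{y:Wy\in A\mathcal L\}$, a subspace of codimension at most $\nu$, and put $B=PXP$. Then the numerical range of $B$ lies in $\Sigma$, and

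$$\|B\|\le\kappa,\qquad\operatorname{rank}(X-B)\le2\nu,\qquad\|X-B\|\le2\kappa.$$

*Step 2: a test function.* Let $h(\vartheta)=\cos(\alpha(\vartheta-\pi))$ for $\theta\le\vartheta\le2\pi-\theta$, and let $h(\vartheta)=0$ for $|\vartheta|\le\theta$. Then $h$ is continuous on the circle and $0\le h\le1$. Define

$$\psi(te^{i\vartheta})=\begin{cases}t^\alpha h(\vartheta),&t\le\Lambda,\\[2pt](\Lambda^2/t)^\alpha h(\vartheta)+2\alpha\Lambda^\alpha\log(t/\Lambda),&t\ge\Lambda.\end{cases}$$

This function is continuous. It is harmonic off the circle $t=\Lambda$ and the two rays $\vartheta=\pm\theta$. The jumps of its normal derivative show that $\rho=\Delta\psi/2\pi$ consists of

$$\frac\alpha{2\pi}\min\big(t^{\alpha-1},\Lambda^{2\alpha}t^{-\alpha-1}\big)\,dt\ \text{ on each ray},\qquad\frac\alpha\pi\Lambda^\alpha(1-h(\vartheta))\,d\vartheta\ \text{ on the circle}. \tag{12}$$

When $\theta=0$ the two rays coincide and both contributions are counted. These measures are nonnegative, so $\psi$ is subharmonic. Each ray has mass $\Lambda^\alpha/\pi$, and the total mass is $2\alpha\Lambda^\alpha\le2\Lambda^\alpha$.

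The function $\int\log|z-\zeta|\,d\rho(z)-\psi(\zeta)$ is harmonic in $\mathbf C$ and bounded above by $O(\log(2+|\zeta|))$. It is therefore constant. Also $\psi[B]=0$ and $\langle\psi(\omega)\rangle=1/(\pi\alpha)\ge1/\pi$. Proposition 3 thus gives

$$\frac k\pi\le\Big\langle\int\log\Big|\frac{\det(zI-Z-\omega E)}{\det(zI-B)}\Big|\,d\rho(z)\Big\rangle. \tag{13}$$

*Step 3: perturbations of bounded rank and norm.* Let $\operatorname{rank}F\le n$ and $\|F\|\le4\kappa$. Write $\lambda_j(z)$ for the eigenvalues of $F(zI-B)^{-1}$, and put $\ell_F(z)=\sum_j\log(1+|\lambda_j(z)|)$. We claim that

$$\int\ell_F\,d\rho\le7n\Lambda^\alpha. \tag{14}$$

On the circle we have $|\lambda_j(z)|\le4$, so the circle contributes at most $2n\Lambda^\alpha\log5$.

Each ray lies on a line through the origin that has $\Sigma$ on one side. Rotate so that this line is the imaginary axis and $\operatorname{neg}(B)=0$. For $b>0$, apply Proposition 2 to $\varphi_0$, $B$ and $bF$. By (a) and (b),

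$$\frac1{2\pi}\int_{\rm line}\sum_j\log^+|b\lambda_j(z)|\,|dz|\le bn\|F\|\le2bn\Lambda.$$

Let $q(z,x)\le n$ be the number of indices $j$ with $|\lambda_j(z)|>x$. The choice $b=e/x$ gives

$$\int_{\rm ray}q(z,x)\,|dz|\le35n\Lambda/x.$$

The density of $\rho$ is nonincreasing along the ray. Hence $\int_{\rm ray}q(z,x)\,d\rho(z)$ is at most $n$ times the mass of the initial segment of length $35\Lambda/x$. By (12) and $\alpha\ge\frac12$, that mass is at most $(\Lambda^\alpha/\pi)\min(1,(35/x)^{1/2})$. Since $\ell_F(z)=\int_0^\infty q(z,x)\,dx/(1+x)$, the ray contributes at most

$$\frac{n\Lambda^\alpha}\pi\int_0^\infty\min\big(1,(35/x)^{1/2}\big)\frac{dx}{1+x}\le\frac{n\Lambda^\alpha}\pi(\log36+2).$$

This proves (14), because $2\log5+2(\log36+2)/\pi<7$.

*Step 4: conclusion.* Fix $\omega$, and put

$$F_s=X-B-sG+\omega E,\qquad d_s(z)=\det\big(I-F_s(zI-B)^{-1}\big).$$

The quotient in (13) is $d_1(z)$. Since $G$ has rank at most one, $d_s$ is an affine function of $s$, and so $d_1=(1-1/\epsilon)d_0+d_\epsilon/\epsilon$. It follows that

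$$\log|d_1|\le\log(2/\epsilon)+\ell_{F_0}+\ell_{F_\epsilon}.$$

Both $F_0$ and $F_\epsilon$ have rank at most $n$ and norm at most $4\kappa$. From (13) and (14) we get

$$k\le\pi\Lambda^\alpha\big(2\log(2/\epsilon)+28(\nu+1)\big).$$

As $\Lambda^\alpha\le2\kappa^\alpha$, this implies (11). If $m>185(\nu+1)\kappa^\alpha$, then (11) bounds $\|r_m\|/\|r_0\|$ by a fixed number less than one, so the restarted method converges. □

### 3.5. Comparison with other bounds

Table 1 lists some conditions under which GMRES($m$) converges from every initial guess.

**Table 1**

| Result | Hypothesis on the nonsingular matrix $A$ | Sufficient restart length |
|---|---|---|
| [9] | $M$ positive definite | $m\ge1$ |
| [20] | conditions that make the Hermitian part of $A^2$ definite | $m\ge2$ |
| [18] | diagonalizable, spectrum in a disk apart from outliers | depends on the disk, the outliers and the eigenvectors |
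| Corollary 7 | none | $m>\pi(\tau+\frac12)$ |
| Theorem 9 | type $(\theta,\nu)$ | $m>185(\nu+1)\kappa^\alpha$ |

When $\nu=0$, rates of convergence can already be obtained from the numerical range [1], or from the numerical range with a disk removed [5]. We claim no novelty for the orders in that case.

Exceptional eigenvalues are treated in [3], with constants that depend on the resolvent. Low rank and compact perturbations are treated in [2, 4, 13]. These analyses start from an underlying operator on which the iteration converges linearly, and [2, 13] are the closest to ours in spirit. Complete stagnation is studied algebraically in [22]. Backward error bounds without a condition number have recently been studied for semidefinite systems and for methods that use the transpose [7, 8]. To our knowledge, no restart length depending only on $\tau$, or only on $\nu$ and $\kappa$, was known.

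Some of the tools have classical antecedents. Corollary 4 is a finite dimensional relative of the theorems of Krein and Matsaev, which control a Volterra operator by one of its Hermitian components [10]. Averaging over a unimodular rank one perturbation is familiar from orthogonal polynomials on the circle [19]. Value distribution theory for the resolvent was applied to Krylov methods in [13].

Our bounds describe the worst case. For a particular matrix they may be pessimistic, and the restart length may exceed $N$. If the spectrum is tightly clustered and the eigenvectors are well conditioned, the restart length of [18] can be much smaller than ours.

## 4. Extremal examples

We first show that both the delay and the form of (3) are correct.

> **Proposition 10:** *(i) For every odd $m$ there is a real orthogonal matrix with $m>\pi\tau-1$ on which GMRES($m$) makes no progress from $r_0=e_1$.*
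>
> *(ii) For every $\kappa>1$ and $k\ge2$ there are a matrix with condition number $\kappa$ and $\tau=0$, and a vector $r_0$, such that $\|r_k\|\ge\|r_0\|/\cosh(k/(\kappa-1))$.*

**Proof:** (i) Let $N=m+1$. Define $Ae_j=e_{j+1}$ for $j<N$ and $Ae_N=(-1)^{N/2}e_1$. Then $AK_m$ is orthogonal to $e_1$. The eigenvalues of $A$ are $ie^{2\pi ij/N}$, so

$$\tau=\sum_{j=1}^{N/2-1}\sin\frac{2\pi j}N=\cot\frac\pi N<\frac{m+1}\pi.$$

(ii) For a normal matrix, the maximum of $\|r_k\|/\|r_0\|$ over $r_0$ equals $\min_p\max_\lambda|p(\lambda)|$. Here $\lambda$ runs over the spectrum, $\deg p\le k$ and $p(0)=1$ [11, 14].

Let $q=\lfloor k/2\rfloor$, and let $\xi_0,\dots,\xi_q$ be the extreme points of the Chebyshev polynomial of degree $q$ for $[\kappa^{-2},1]$. Take $A$ real and skew-symmetric with eigenvalues $\pm i\sqrt{\xi_j}$. By symmetry we may take $p$ even. The alternation theorem then gives the value $1/\cosh\big(q\log\frac{\kappa+1}{\kappa-1}\big)$, and $q\log\frac{\kappa+1}{\kappa-1}\le k/(\kappa-1)$. □

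Next we show that each exceptional direction can cost on the order of $\kappa^\alpha$ steps. Put $\gamma=1/\alpha=2-2\theta/\pi$. For $|\omega|\le1$ define, with principal branches,

$$g(\omega)=-(1-\omega)^\gamma(1+\omega)^{2-\gamma},\qquad a(\omega)=g(\omega)/\omega.$$

Then $|g|\le4$. On the unit circle, away from $\pm1$,

$$a(\omega)=|1-\omega|^2\Big(\frac{1+\omega}{1-\omega}\Big)^{2-\gamma}.$$

The fraction is purely imaginary, so $a(\omega)$ has argument $\pm\theta$. By continuity, $a$ maps the whole circle into $\Sigma$.

> **Proposition 11:** *For all integers $\nu,n\ge1$ and all $\theta\in[0,\pi/2]$ there is a real matrix of type $(\theta,\nu)$, with condition number at most $11n^{1/\alpha}$, on which GMRES makes no progress from $r_0=e_1$ for $\nu n-1$ steps. If $\theta=\pi/2$ and $n$ is even, its condition number is less than $2(n+1)/\pi$.*

**Proof:** Let $S$ be the $n\times n$ upper shift, as in section 3.3, and let $R=g(S)$. Let $\Pi$ be the cyclic shift $e_j\mapsto e_{j+1}$ of order $N=\nu n$. Take

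$$A=\Pi\,\operatorname{diag}(R,\dots,R),$$

with $\nu$ diagonal blocks. Since $R$ is upper triangular, $Ae_j\in\operatorname{span}\{e_2,\dots,e_{j+1}\}$ for $j<N$. Hence $AK_{N-1}$ is orthogonal to $e_1$.

Let $\mathcal L$ consist of the vectors in which each of the $\nu$ blocks has first component zero. For $x\in\mathcal L$, the matrix $\Pi^*$ acts as $S$ on each block. So $x^*Ax$ is the sum, over the blocks $y$ of $x$, of

$$(Sy)^*g(S)y=\Big\langle a(\omega)\,\Big|\sum_jy_j\omega^{-j}\Big|^2\Big\rangle.$$

This identity follows by comparing coefficients and using $y_1=0$. The right side lies in the convex cone $\Sigma$, so $A$ is of type $(\theta,\nu)$.

The condition number of $A$ is that of $R$. It equals 1 if $n=1$, so let $n\ge2$. Von Neumann's inequality gives $\|R\|\le4$. Put $t=1-1/n$. The matrices $S$ and $tS$ are similar through a diagonal matrix with condition number $t^{1-n}\le e$. For $|\omega|\le t$, one of the numbers $|1\pm\omega|$ is at least 1 and the other is at least $1/n$, so $|g(\omega)|\ge n^{-\gamma}$. Von Neumann's inequality now gives $\|R^{-1}\|\le en^\gamma$, and $4e<11$.

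Finally, let $\theta=\pi/2$ and let $n$ be even. Then $-R=I-S^2$ is permutation similar to two copies of the bidiagonal matrix $I-S$ of order $n/2$. The singular values of the latter are $2\sin((2j-1)\beta)$ for $1\le j\le n/2$, where $\beta=\pi/(2n+2)$. The condition number is thus $\cos2\beta/\sin\beta<\cot\beta<2(n+1)/\pi$. □

The same matrices show that Theorem 8 has the right order for $k\ge\nu\ge1$. Take $\theta=\pi/2$, and let $n$ be the least even integer with $\nu n>k$. For $x\in K_k$ we have $\|e_1-Ax\|\ge\|Ax\|$, and therefore

$$\eta_k\ge\frac{\pi}{2(n+1)}\ge\frac{\pi\nu}{2(k+3\nu+1)}.$$

It remains to account for the logarithmic term in (11).

> **Proposition 12:** *For $\kappa\ge17$, $\theta\in[0,\pi/2]$ and $k\ge1$ there are a normal matrix of type $(\theta,0)$ with condition number at most $\kappa$, and a vector $r_0$, such that $\|r_k\|\ge\exp(-9k/\kappa^\alpha)\,\|r_0\|$.*

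**Proof:** Let $\delta=4/(\kappa-1)\le1/4$. On the unit circle the values of $\delta+a(\omega)$ lie in $\Sigma$, and their moduli lie between $\delta$ and $\delta+4=\kappa\delta$. On $(0,1)$ the function $a$ runs from $-\infty$ to 0, so $a(\omega_0)=-\delta$ for some $\omega_0\in(0,1)$. This equation implies $1-\omega_0\le\delta^\alpha\le1/2$, and hence

$$\omega_0\ge\exp(-2\delta^\alpha)\ge\exp(-9/\kappa^\alpha).$$

Let $\mu$ be the image, under $\omega\mapsto\delta+a(\omega)$, of the Poisson measure of $\omega_0$ on the unit circle. If $\deg p\le k$ and $p(0)=1$, then $\omega^kp(\delta+a(\omega))$ is holomorphic in the disk and continuous on its closure. Its value at $\omega_0$ is $\omega_0^k$. Hence $\int|p|^2d\mu\ge\omega_0^{2k}$.

By Carathéodory's theorem, some probability measure on finitely many points of the support of $\mu$ has the same moments $\int z^i\bar z^j\,d\mu$ for $0\le i,j\le k$. Let $A$ be the diagonal matrix of these points, and let $r_0$ consist of the square roots of their weights. □

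We can now determine the restart length and the iteration count in the worst case.

> **Corollary 13:** *Consider all nonsingular matrices of type $(\theta,\nu)$ with condition number at most $\kappa$, of any order, together with all initial residuals. Let $m^*$ be the least $m$ for which GMRES($m$) converges on all these problems.*
>
> *(i) If $\theta=\pi/2$, $\nu\ge1$ and $\kappa\ge2$, then*
> $$\nu\Big(\frac\pi2\kappa-3\Big)<m^*<\pi\nu\kappa+3.$$
>
> *(ii) If $\nu\ge1$ and $\kappa\ge17$, then $m^*$ lies between two positive absolute constants times $\nu\kappa^\alpha$.*
>
> *(iii) If $\nu\ge0$, $\kappa\ge17$ and $0<\epsilon\le1/2$, then the largest number of GMRES steps needed to reach $\|r_k\|\le\epsilon\|r_0\|$ lies between two positive absolute constants times $\kappa^\alpha(\nu+\log(1/\epsilon))$.*

**Proof:** The upper bounds follow from Corollary 7 and Theorem 9. Proposition 11 gives $m^*\ge\nu n$ whenever its matrix has condition number at most $\kappa$. For (i), take the largest even $n$ with $2(n+1)/\pi\le\kappa$. For (ii), take $n=\lfloor(\kappa/11)^\alpha\rfloor\ge\kappa^\alpha/22$. For (iii), the same choice shows that at least $\nu\kappa^\alpha/22$ steps can be needed, and Proposition 12 shows that at least $\kappa^\alpha\log(1/\epsilon)/9$ steps can be needed. The larger of these two numbers is at least half their sum. □

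Thus the threshold in terms of $\tau$ is determined up to an additive constant. In terms of $\nu$ and $\kappa$, the two sides of (i) differ by a factor that tends to 2 as $\kappa$ grows, and we have not found the best constant there.
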